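# Stochastic Learning in Potential Games: A Short Proof of Convergence to Local Maxima

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tatarenko proposed a communication-based and a payoff-based algorithm for learning local maxima in potential games with non-concave potentials. We give a short, self-contained proof of the convergence theorem for the communication-based algorithm. It replaces the Lyapunov theory of Nevel'son and Has'minskii by one summation by parts and the central limit theorem. The proof covers non-isolated local minima and needs no bound on the number of components of the critical set. We also show that the companion theorem on the payoff-based algorithm is false as stated, and we prove a corrected version.

## I. Introduction

Consider $N$ agents, each controlling one coordinate in the problem
$$\phi(a_1,\dots,a_N)\to\max,\qquad a\in\mathbb R^N,$$
where $\phi$ is the potential of a game. The function $\phi$ has a Lipschitz gradient, but need not be concave or twice differentiable. The main theorem of Tatarenko [1, Theorem 5], which adapts work of Tatarenko and Touri [2], says that noisy gradient play over a *push-sum* network leads to *local maxima* of $\phi$.

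The proof in [1] verifies the hypotheses of a consensus estimate of Nedić and Olshevsky [3] and of two theorems of Nevel'son and Has'minskii [4]. The difficulty lies in the second of these, which excludes *repelling* points by means of a time-dependent Lyapunov function. The closest alternative we know is due to Raimond and Tarrès [5, Theorem 2.2.1], following Tarrès [6]. It allows more general noise than we do and is derived from a theorem on continuous-time processes.

Both methods exclude one fixed point, which does not suffice for a continuum of minima. Indeed, the version for sets quoted as [1, Theorem 3] fails for zero drift, since then every point qualifies and the process converges. The results on non-isolated equilibria of Benaïm [7] and of Qiu, Ma, Milzarek and Zhang [8] require an unstable linearization, which is not available here.

Our proof treats all repelling points together. If the process converges to one of them, a summation by parts shows that *the remaining drift is negligible compared with the remaining noise*. The limit is then the current position plus an almost Gaussian vector. But the repelling points that are not local maxima are covered by countably many sets with *holes at every small scale*. The Gaussian vector lands in a hole with probability bounded below, which is a contradiction.

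Several ingredients are borrowed. Comparison with the tail of the noise series goes back to Brandière and Duflo [9]. The choice of scale and the final zero–one argument follow Pemantle [10] and Tarrès [6]. Lemmas 1–3 use standard techniques and are credited below. We have not seen the drift estimate or the use of holes in Lemma 4 elsewhere. The only probabilistic results the main proof quotes are $L^2$ martingale convergence, Lévy's zero–one law and Lindeberg's central limit theorem.

The statements in [1] need some care.

- Its Assumption 4 is printed with a sign opposite to the one its proof uses. We prove the main theorem *for both signs*.
- Its proof needs non-summable steps and, for the intended sign, non-degenerate noise. We state both conditions. Neither can be omitted (Remark 2).
- Its payoff-based result [1, Theorem 6] is false, even if Assumption 4 is added with the intended sign. We prove it with the printed sign and a non-increasing variance.

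Section II contains three preliminary lemmas, and Section III lists the assumptions. Section IV proves the main theorem. Sections V and VI concern the payoff-based algorithm and are not needed for that proof. Section VII concludes.

**Notation.** We write $(x,y)$ and $\|x\|$ for the Euclidean product and norm, $B(x,\rho)$ for an open ball, and $\|x\|_C^2=(x,Cx)$. For an event $E$ and a random vector $Y$, put $|Y|_E=(\mathbb E[1_E\|Y\|^2])^{1/2}$. The letter $K$ denotes a deterministic constant that may change from line to line.

## II. Preliminaries

### A. Stochastic Approximation

Let $g=\nabla\phi$ be bounded and $L$-Lipschitz, and let $\phi(x)\to-\infty$ as $\|x\|\to\infty$. Denote by $A_0$ the set of critical points and by $A^*$ the set of local maxima.

**Definition 1.** A point $a$ is *repelling* if there is a symmetric positive definite matrix $C$ such that
$$(g(x),C(x-a))\ge0\quad\text{for all }x\text{ near }a. \tag{1}$$

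**Definition 2.** A sequence *settles on $A^*$* if it converges either to a point of $A^*$ or to the boundary of one connected component of $A^*$.

Consider a process adapted to a filtration $(\mathcal F_t)$ and satisfying
$$X_{t+1}=X_t+\alpha_tg(X_t)+\eta_t,\qquad \eta_t=W_t+r_t. \tag{2}$$
The steps $\alpha_t>0$ are deterministic, with $\sum\alpha_t=\infty$ and $\sum\alpha_t^2<\infty$. The noise $W_t$ is $\mathcal F_{t+1}$-measurable, with $\mathbb E[W_t|\mathcal F_t]=0$ and $\sum\mathbb E\|W_t\|^2<\infty$. Finally, $\sum\|r_t\|<\infty$ almost surely. Let $\Lambda$ be the set of cluster points of $(X_t)$.

Part (a) below follows the argument of Bertsekas and Tsitsiklis [11].

**Lemma 1.** *Almost surely:*

*(a) $(X_t)$ is bounded, and $\Lambda$ is a connected subset of $A_0$;*

*(b) if $\Lambda$ contains a repelling point $a$, then $X_t\to a$;*

*(c) if $\Lambda\subset A^*$, then $(X_t)$ settles on $A^*$.*

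*Proof.* (a) The series $\sum\eta_t$, $\sum(g(X_t),\eta_t)$ and $\sum\|X_{t+1}-X_t\|^2$ converge almost surely, the first two by martingale convergence. Sum the inequality
$$\phi(X_{t+1})-\phi(X_t)\ge\alpha_t\|g(X_t)\|^2+(g(X_t),\eta_t)-\tfrac L2\|X_{t+1}-X_t\|^2 .$$
We see that $\phi(X_t)$ is bounded below, so $(X_t)$ is bounded. Since $\phi$ is bounded above, also $\sum\alpha_t\|g(X_t)\|^2<\infty$. Hence $\liminf\|g(X_t)\|=0$.

Suppose $\|g(X_n)\|\ge2\varepsilon$, and let $l>n$ be the first time with $\|g(X_l)\|<\varepsilon$. Then
$$\varepsilon\le L\|X_l-X_n\|\le\frac L\varepsilon\sum_{t\ge n}\alpha_t\|g(X_t)\|^2+L\Big\|\sum_{t=n}^{l-1}\eta_t\Big\|,$$
which is impossible for large $n$. Thus $\Lambda\subset A_0$. It is connected because $(X_t)$ is bounded and its increments tend to zero.

(b) The series $\sum\eta_tX_t^{\mathsf T}$ also converges almost surely: insert the factor $1_{\{\|X_t\|\le k\}}$, $k\in\mathbb N$, and use (a). Hence $\sum(C(X_t-a),\eta_t)$ converges for all $a$ and $C$ simultaneously.

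Put $V_t=\|X_t-a\|_C^2$. Whenever $V_t$ is small, (1) gives
$$V_{t+1}-V_t\ge2(C(X_t-a),\eta_t).$$
Suppose $a\in\Lambda$ but $X_t\not\to a$. For small $\varepsilon$, the sequence $V_t$ then falls infinitely often from above $2\varepsilon$ to below $\varepsilon$ without exceeding $3\varepsilon$. This contradicts the convergence of the series.

(c) The set $\Lambda$ lies in one component of $A^*$. If it contains an interior point of that component, then $g=0$ near this point, so (1) holds and (b) applies. Otherwise $\Lambda$ lies in the boundary. ∎

Now let $\zeta_t$ be bounded, centred, identically distributed vectors, with $\zeta_t$ measurable for $\mathcal F_{t+1}$ and independent of $\mathcal F_t$. The next lemma says that this noise stays almost centred under a weight that depends on the future. It is a Hellinger-type estimate, familiar from the theory of absolutely continuous measures [12, Ch. IV].

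**Lemma 2.** *Let $Q$ be a bounded random matrix that vanishes outside an event $E$. There is $(b_t)\in\ell^2$ such that $|\mathbb E(Y,Q\zeta_t)|\le b_t|Y|_E$ for every $t$ and every bounded $\mathcal F_t$-measurable $Y$.*

*Proof.* By linearity we may take all quantities scalar and $0\le Q\le1_E$. Then $f_t=\mathbb E[Q|\mathcal F_t]^{1/2}$ is a supermartingale in $[0,1]$, and $\mathbb Ef_t^2$ is constant. Therefore
$$\mathbb E(f_{t+1}-f_t)^2=2\,\mathbb E\big[f_t(f_t-\mathbb E[f_{t+1}|\mathcal F_t])\big]\le2(\mathbb Ef_t-\mathbb Ef_{t+1}),$$
which is summable. Since $\mathbb E[f_t^2Y\zeta_t]=0$,
$$\mathbb E[QY\zeta_t]=\mathbb E\big[(f_{t+1}-f_t)\,(f_{t+1}+f_t)Y\zeta_t\big].$$
Apply the Cauchy–Schwarz inequality, noting that $\zeta_t$ is bounded and $\mathbb E[f_{t+1}^2Y^2]=\mathbb E[f_t^2Y^2]\le|Y|_E^2$. ∎

### B. Consensus under Push-Sum Protocol

Let $G(t)$ be directed graphs on $\{1,\dots,N\}$ containing all self-loops. Assume they are *$S$-strongly connected*: the union of any $S$ consecutive graphs is strongly connected. Let $d_j(t)$ be the out-degree of $j$. Put $P_{ij}(t)=1/d_j(t)$ if $j\to i$ is an edge, and $P_{ij}(t)=0$ otherwise.

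The perturbed push-sum protocol [3], [13] starts from $y_i(0)=1$ and arbitrary fixed vectors $x_i(0)$, and sets
$$\begin{aligned}
w_i(t+1)&=\sum_jP_{ij}(t)x_j(t),& y_i(t+1)&=\sum_jP_{ij}(t)y_j(t),\\
\hat a_i(t+1)&=w_i(t+1)/y_i(t+1),& x_i(t+1)&=w_i(t+1)+e_i(t+1).
\end{aligned}\tag{3}$$
Write $\bar x(t)=\frac1N\sum_ix_i(t)$, and define $\bar e(t)$ likewise. The following estimate is due to Nedić and Olshevsky [3].

**Lemma 3.** *If $\|e_i(t)\|\le K\gamma(t)$ for a deterministic $\gamma\in\ell^2$, then $\|\hat a_i(t+1)-\bar x(t)\|\le c_t$ for a deterministic $(c_t)\in\ell^2$.*

*Proof.* The matrices $P(t)$ are column-stochastic, and their nonzero entries are at least $1/N$. The set of nodes reached from a given node grows every $S$ steps until it contains all nodes. So any product of $NS$ consecutive matrices has all entries at least $\delta=N^{-NS}$. Such a product contracts the $\ell^1$-norm of zero-sum vectors by a factor $1-\delta$. Also $\sum_iy_i(t)=N$ and $y_i(t)\ge\delta$; for $t<NS$, use the self-loops.

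Work with one coordinate of the $x_i$ at a time. The vector $v(t)=x(t)-\bar x(t)y(t)$ has zero sum, and
$$v(t+1)=P(t)v(t)+\big[e(t+1)-\bar e(t+1)y(t+1)\big].$$
The bracket has zero sum and norm at most $K\gamma(t+1)$. Thus, for some $\lambda\in(0,1)$,
$$\|v(t)\|_1\le K\Big(\lambda^t+\sum_{s=1}^t\lambda^{t-s}\gamma(s)\Big).$$
This bound is in $\ell^2$ by Young's convolution inequality. Finally, $\hat a_i(t+1)-\bar x(t)=(P(t)v(t))_i/y_i(t+1)$. ∎

## III. Potential Game and General Assumptions

Agent $i$ chooses $a_i\in\mathbb R$ and receives the utility $U_i(a)$. The game has potential $\phi$, meaning that $U_i-\phi$ does not depend on $a_i$. In particular, $\partial_iU_i=\partial_i\phi$.

**Assumption A.** The gradient $g=\nabla\phi$ is bounded and Lipschitz, and $\phi(a)\to-\infty$ as $\|a\|\to\infty$.

This combines Assumptions 1, 3 and 5 of [1]; its Assumption 7 is equivalent to 5. We do not need its Assumption 2, which gives $A_0$ finitely many components. Its Assumption 4 has two readings.

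**Assumption B⁺ (intended).** Every point of $A_0\setminus A^*$ is repelling.

**Assumption B⁻ (printed).** Every point of $A_0\setminus A^*$ satisfies (1) with $\le$ in place of $\ge$.

The sign in B⁺ is the one required by [1, Theorem 3], and it corresponds to [2, Assumption 5].

**Remark 1.** Assumption B⁻ is equivalent to $A_0=A^*$. Indeed, suppose (1) holds with $\le$. For $x$ near $a$, the function $\phi$ is non-decreasing along the path $a+e^{-sC}(x-a)$, $s\ge0$, which tends to $a$. So $\phi(x)\le\phi(a)$, and $a\in A^*$.

## IV. Communication-Based Algorithm

**Algorithm 1** ([1]). The agents run (3) in $\mathbb R^N$ with
$$e_i(t+1)=\gamma(t+1)\big[\partial_iU_i(\hat a_i(t+1))\,\mathbf e_i+\xi_i(t)\big],$$
where $\mathbf e_i$ is the $i$th basis vector. The action $a_i(t+1)$ is the $i$th coordinate of $\hat a_i(t+1)$.

**Assumption C.** The arrays $(\xi_1(t),\dots,\xi_N(t))$ are bounded, centred and i.i.d. in $t$.

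We call the noise *non-degenerate* if $\zeta_t=\sum_i\xi_i(t)$ has a nonsingular covariance matrix. This holds, for example, when all coordinates are independent with positive variance. In [2] the variances equal one.

### A. Convergence Result

**Theorem 1.** *Let the graphs be $S$-strongly connected, and let Assumptions A and C hold. Let $\gamma(t)>0$, $\sum\gamma(t)=\infty$ and $\gamma(t)=O(t^{-\nu})$ with $\frac12<\nu\le1$. Suppose that either*

*(i) Assumption B⁻ holds, or*

*(ii) Assumption B⁺ holds and the noise is non-degenerate.*

*Then, for all initial states, almost surely both $\bar x(t)$ and the joint action $a(t)$ converge either to a local maximum of $\phi$ or to the boundary of a connected component of the set of local maxima.*

**Remark 2.** If $\sum\gamma(t)<\infty$, then $\bar x(t)$ travels a bounded distance. From a distant start it cannot reach the maximum of $-\sqrt{1+\|a\|^2}$. If $\xi_i\equiv0$ in case (ii), agents who all start at the same strict local minimum stay there.

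### B. Proof of the Main Result

Put $X_t=\bar x(t)$ and $\alpha_t=\gamma(t+1)/N$. Let $\mathcal F_t$ be generated by the noise before time $t$. Averaging (3) gives
$$X_{t+1}=X_t+\alpha_tg(X_t)+\eta_t,\qquad\eta_t=\alpha_t(\zeta_t+q_t), \tag{4}$$
where $q_t$ has coordinates $\partial_i\phi(\hat a_i(t+1))-\partial_i\phi(X_t)$. By Lemma 3, $\|q_t\|\le Kc_t$ with $(c_t)\in\ell^2$. So (4) has the form (2).

**Lemma 4.** *If the noise is non-degenerate, then almost surely $X_t$ does not converge to a repelling point outside $A^*$.*

*Proof.* For $m\in\mathbb N$, let $R_m$ be the set of points $a$ in the closure of $\{g\ne0\}$ for which (1) holds on $B(a,1/m)$ with some $I\preceq C\preceq mI$. The sets $R_m$ cover the repelling points outside $A^*$. The admissible pairs $(a,C)$ form a closed set, with $C$ confined to a compact set. Hence $R_m$ is closed, and the lexicographically smallest admissible $C$ is a Borel function of $a$.

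By countability, it suffices to fix $m$ and $n_0$ and to show that
$$E=\big\{X_t\to a\text{ for some }a\in R_m,\text{ and }\|X_t-a\|<1/m\text{ for all }t\ge n_0\big\}$$
has probability zero. On $E$, let $a$ denote the random limit and $C$ its matrix. Put
$$M_n=\sum_{t\ge n}\alpha_t\zeta_t,\qquad\rho_n^2=\sum_{t\ge n}\alpha_t^2 .$$
By Cauchy–Schwarz, $\sum_{t\ge n}\alpha_tb_t=o(\rho_n)$ for every $(b_t)\in\ell^2$.

*Step 1: the remaining drift is negligible.* For $n\ge n_0$, put
$$D_n=a-X_n-\sum_{t\ge n}\eta_t,\qquad d_n=\sup_{k\ge n}|D_k|_E .$$
The numbers $d_n$ are finite and tend to zero, by dominated convergence and the $L^2$ convergence of $\sum\eta_t$.

Fix $n$ and let $Z_t=\sum_{s=n}^{t-1}\alpha_sg(X_s)$. Then $Z_{t+1}$ is bounded and $\mathcal F_t$-measurable. On $E$ we have $Z_t=D_n-D_t$, so $|Z_t|_E\le2d_n$. Also on $E$, by (1),
$$\begin{aligned}
&(Z_{t+1},C(X_{t+1}-a))-(Z_t,C(X_t-a))\\
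&\qquad=\alpha_t(g(X_t),C(X_t-a))+(Z_{t+1},C(Z_{t+1}-Z_t+\eta_t))\\
&\qquad\ge\tfrac12\|Z_{t+1}\|_C^2-\tfrac12\|Z_t\|_C^2+(Z_{t+1},C\eta_t).
\end{aligned}$$
Summing over $n\le t<l$ gives
$$\tfrac12\|Z_l\|^2\le(Z_l,C(X_l-a))-\sum_{t=n}^{l-1}\alpha_t(Z_{t+1},C(\zeta_t+q_t)).$$
Integrate over $E$, apply Lemma 2 with $Q=1_EC$, and let $l\to\infty$. The first term on the right vanishes in the limit, so
$$|D_n|_E^2\le d_n\varepsilon_n,\qquad\text{where }\ \varepsilon_n=K\sum_{t\ge n}\alpha_t(b_t+c_t)=o(\rho_n).$$
Both $d_n$ and $\varepsilon_n$ are non-increasing. Taking a supremum therefore gives $d_n^2\le d_n\varepsilon_n$, so $d_n=o(\rho_n)$. Since $\sum_{t\ge n}\alpha_tc_t=o(\rho_n)$ as well,
$$|a-X_n-M_n|_E=o(\rho_n). \tag{5}$$

*Step 2: the set $R_m$ has holes.* Let $(m+1)\rho\le1/m$. We claim that within distance $(m+1)\rho$ of any point $x$ there is the centre of an open ball of radius $\rho$ that misses $R_m$.

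If $B(x,\rho)$ misses $R_m$, we are done. Otherwise it contains a point $y$ with $g(y)\ne0$. Put $u=g(y)/\|g(y)\|$. For $a'=y+m\rho u+v$ with $\|v\|<\rho$, and any $I\preceq C'\preceq mI$,
$$(u,C'(a'-y))\ge m\rho-m\|v\|>0 .$$
So (1) for $a'$ fails at $y\in B(a',1/m)$. Thus $B(y+m\rho u,\rho)$ misses $R_m$.

*Step 3: the noise finds a hole.* We have $\sup_{t\ge n}\alpha_t/\rho_n\to0$ along a subsequence. Otherwise $\rho_n=O(n^{-\nu})$, so
$$\sum_{n\le t<2n}\alpha_t\le\sqrt n\,\rho_n=O(n^{1/2-\nu}),$$
and summing over $n=2^k$ contradicts $\sum\alpha_t=\infty$. From now on $n$ runs along this subsequence.

By Lindeberg's theorem, $M_n/\rho_n$ converges in law to a non-degenerate Gaussian vector. Cover $\{\|v\|\le m+1\}$ by finitely many balls of radius $1/4$. We obtain $p>0$ such that, for large $n$,
$$\Pr\{\|M_n/\rho_n-v\|<1/2\}\ge p\qquad\text{whenever }\|v\|\le m+1 .$$
Let $O_n=\{\operatorname{dist}(X_n+M_n,R_m)\ge\rho_n/2\}$. Since $M_n$ is independent of $\mathcal F_n$, Step 2 gives $\Pr(O_n|\mathcal F_n)\ge p$. By Lévy's zero–one law,
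$$\Pr(E\cap O_n)\ge p\Pr(E)-\mathbb E\big|1_E-\Pr(E|\mathcal F_n)\big|\longrightarrow p\Pr(E).$$
On the other hand, $a\in R_m$ on $E$, so (5) and Chebyshev's inequality give $\Pr(E\cap O_n)\to0$. Hence $\Pr(E)=0$. ∎

*Proof of Theorem 1.* By Lemma 1(a), $\Lambda\subset A_0$ almost surely. In case (i), $A_0=A^*$ by Remark 1. In case (ii), a point of $\Lambda\setminus A^*$ would be repelling, and hence the limit of $X_t$ by Lemma 1(b). Lemma 4 excludes this.

In both cases $\Lambda\subset A^*$, so $\bar x(t)$ settles on $A^*$ by Lemma 1(c). So does $a(t)$, because $\|a(t+1)-\bar x(t)\|\le\sqrt N\,c_t\to0$. ∎

## V. Payoff-Based Algorithm

**Algorithm 2** ([1]). Let $z(t)$ be independent standard Gaussian vectors, and put $\alpha_t=\gamma(t+1)\sigma^3(t+1)$. The agents play $a(t)=\mu(t)+\sigma(t)z(t)$ and update
$$\mu_i(t+1)=\mu_i(t)+\alpha_tU_i(a(t))\,z_i(t)/\sigma(t).$$

**Assumption D** (Assumption 8 of [1]). The utilities are continuous, and $|U_i(a)|\le K(1+\|a\|)$.

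With $\kappa(t)=\gamma(t)\big(\sum_{k>t}\gamma^2(k)\big)^{-1/2}$, the conditions of [1, Theorem 6] on the positive sequences $\gamma$ and $\sigma$ are
$$\sum\gamma\sigma^3=\infty,\qquad\sum\gamma\sigma^4<\infty,\qquad\sum\gamma^2<\infty, \tag{6}$$
$$\sum\kappa^3<\infty,\qquad\sum\kappa\sigma^4<\infty. \tag{7}$$
They allow $\sigma(t)=1$ and $\gamma(t)=2^{-t}$ at all even times, in which case the actions never concentrate. Some regularity of $\sigma$ is therefore needed.

**Theorem 2.** *Let Assumptions A and D and condition (6) hold, and let $\sigma$ be non-increasing. Then almost surely $\mu(t)$ is bounded and all its cluster points are critical. Moreover, $a(t)-\mu(t)\to0$ in probability. If B⁻ also holds, then $\mu(t)$ settles on $A^*$ almost surely, and $a(t)$ approaches the same point or boundary in probability.*

*Proof.* By Gaussian integration by parts, the conditional mean of $\mu(t+1)-\mu(t)$ is $\alpha_t\mathbb E[g(a(t))|\mu(t)]$. It differs from $\alpha_tg(\mu(t))$ by a vector $r_t$ with
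$$\|r_t\|\le K\alpha_t\sigma(t)=K\gamma(t+1)\sigma^4(t+1)+K\alpha_t(\sigma(t)-\sigma(t+1)).$$
This is summable. As $\sum\alpha_t=\infty$, it also follows that $\sigma(t)\to0$.

Let $W_t$ be the centred part of the increment. Put $m_t^2=1+\mathbb E\|\mu(t)\|^2$ and $\beta_t=\gamma(t+1)\sigma^2(t)$. Assumption D gives $\mathbb E\|W_t\|^2\le K\beta_t^2m_t^2$, and hence
$$m_{t+1}^2\le(m_t+K\alpha_t)^2(1+K\beta_t^2).$$
Since $\sum\beta_t^2<\infty$ and $\sigma(t)\sum_{s<t}\alpha_s\le\sum\gamma\sigma^4$, we get
$$m_t\le K\Big(1+\sum_{s<t}\alpha_s\Big)\le K/\sigma(t).$$
Thus $\mathbb E\|W_t\|^2\le K\gamma^2(t+1)$, and $\mu(t)$ has the form (2). Apply Lemma 1 and Remark 1. ∎

## VI. Illustrative Example

Theorem 6 of [1] asserts convergence to local maxima without listing B⁻ or B⁺. Its proof applies a non-convergence theorem to a noise term whose variance tends to zero. The following example shows that the assertion fails even under B⁺. It uses the known phenomenon that periodic switching between unstable linear systems can be stable [14].

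**Proposition 1.** *There is a two-player game satisfying A, B⁺ and D whose critical set consists of a strict local minimum at $0$ and a closed curve of maxima, with the following property. For some $\gamma$ and some non-increasing $\sigma$ satisfying (6) and (7), Algorithm 2 started at $\mu(0)=0$ has $\Pr\{\mu(t)\to0\}\ge1/2$.*

*Proof.* Let $C=\operatorname{diag}(1,2)$. Call a function on $\mathbb R^2$ *outward* if it is even and non-decreasing along all curves $s\mapsto e^{sC}x$. For a standard Gaussian $z$, let $H(\psi)=\mathbb E[\psi(z)(zz^{\mathsf T}-I)]$. This is the Hessian of $y\mapsto\mathbb E\psi(y+z)$ at $0$.

*Step 1: three outward functions.* The function $\psi_0=x_2^2/(x_2^2+x_1^4)$ is constant along these curves. Differentiating $\mathbb E\psi_0(e^{sC}z)$ in $s$ gives $\operatorname{tr}(CH(\psi_0))=0$. Since $\psi_0$ is even in each coordinate and increases with $x_2^2$, the matrix $H(\psi_0)$ is a positive multiple of $\operatorname{diag}(-2,1)$. It has negative trace and top eigenvector $u_0=(0,1)$.

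Choose unit vectors $u_1,u_2$ with $(u_i,u_j)=-\frac12$ for distinct $i,j\in\{0,1,2\}$. For $i=1,2$, put $Q_i=I+\frac12u_iu_i^{\mathsf T}$ and $\psi_i=1-e^{-(x,Q_ix)/2}$. These functions are outward, because $(Q_ix,Cx)\ge0$. The matrix $H(\psi_i)$ is a positive multiple of $I-(I+Q_i)^{-1}$, with top eigenvector $u_i$.

Let $\chi$ be smooth and non-decreasing, equal to $0$ on $[0,1]$ and to $1$ on $[2,\infty)$. Replace each $\psi_i$ by
$$\chi(M\|x\|)\big[1-(1-\psi_i(x))(1-\chi(\|x\|/M))\big].$$
The new functions are smooth, outward, zero near $0$ and constant near infinity. For large $M$, the matrices $H(\psi_i)$ change arbitrarily little.

*Step 2: the game.* Extend the indices with period 3. For $0<\theta\le\frac12$, put
$$f_j(y)=\theta\|y\|^2+\sum_{k\in\mathbb Z}\theta^{2k}\psi_{j+k}(\theta^{-k}y).$$
Then $f_{j+1}(y)=\theta^{-2}f_j(\theta y)$. The derivatives of the summands are supported on annuli with bounded overlap. So $\nabla f_j$ is Lipschitz and $0\le f_j\le K\|y\|^2$, uniformly in $\theta$. By dominated convergence, $H_j:=H(f_j)\to H(\psi_j)$ as $\theta\to0$.

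Fix $M$ large and then $\theta$ small. Then $\operatorname{tr}H_0<0$, and each $H_j$ has a simple top eigenvalue, with unit eigenvectors $v_j$ satisfying
$$(v_0,v_2)(v_2,v_1)(v_1,v_0)<0. \tag{8}$$

Let $\Phi$ be $f_0$ with the terms $k<0$ omitted, and put $U_1=U_2=\phi=h(\Phi)$. Here $h$ is smooth, $h(s)=s$ on $[0,1]$, $h'>0$ on $[0,2)$, $h'<0$ on $(2,\infty)$, and $h(s)=-\sqrt s$ for large $s$. Since $(\nabla\Phi(x),Cx)\ge2\theta\|x\|^2$, the critical set is $\{0\}\cup\{\Phi=2\}$. Assumptions A, B⁺ and D hold, and $\phi=f_0$ near $0$.

*Step 3: a stable cycle.* The function $T\mapsto(v_0,e^{TH_2}e^{TH_1}v_0)$ equals $1$ at $T=0$ and is negative for large $T$, by (8). Let $T_1=T_2>0$ be a zero. As $T_0\to\infty$, both the trace and the determinant of
$$J=\theta^{-3}e^{T_2H_2}e^{T_1H_1}e^{T_0H_0}$$
tend to zero. Fix $T_0>0$ so that $J$ has spectral radius less than $1$.

Put $F_j(y)=\mathbb E[f_j(y+z)z]$. This field is smooth and Lipschitz, with $F_j(0)=0$ and Jacobian $H_j$ at $0$. Define a *cycle* as follows: for $j=0,1,2$ in turn, follow $\dot y=F_j(y)$ for time $T_j$ and then multiply by $\theta^{-1}$. The cycle map fixes $0$ and has derivative $J$ there. So it sends a small closed ellipsoid $\mathcal B$ around $0$ into its interior. Let $\mathcal B'$ be a ball containing the unit neighbourhood of all cycle trajectories from $\mathcal B$.

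*Step 4: the parameters.* Let $\gamma(t)=(t+1)^{-3/5}$, and let $\sigma(t)=\theta^j$ on the block $t_j\le t<t_{j+1}$. Here $t_0=0$, and $t_{j+1}$ is minimal with
$$\theta^{3j}\sum_{t_j\le t<t_{j+1}}\gamma(t)\ge T_j,$$
where $T_j$ has period 3. Then $t_{j+1}=O(\theta^{-15j/2})$ and $\kappa(t)=O(t^{-1/2})$. Hence $\sum\kappa\sigma^4\le K\sum_j\theta^{j/4}$, and (6) and (7) follow. The steps $\alpha_t$ in block $j$ sum to $T_j+o(1)$.

Within block $j$, the rescaled state $y=\theta^{-j}\mu$ has increments $\alpha_t\theta^{-2j}\phi(\theta^j(y+z))z$. It is multiplied by $\theta^{-1}$ when the block ends. The function $\theta^{-2j}\phi(\theta^j\,\cdot)$ is $O(\|y\|^2)$ and equals $f_j$ on a ball of radius of order $\theta^{-j}$. So, uniformly on $\mathcal B'$, the increments have conditional mean $\alpha_t(F_j(y)+o(1))$ and variance $O(\alpha_t^2)$.

The discrete Gronwall inequality now gives $\delta>0$ with the following property in every sufficiently late cycle. Suppose $y$ starts the cycle in $\mathcal B$, and the partial sums of its centred increments, stopped when $y$ leaves $\mathcal B'$, stay below $\delta$ in norm. Then $y$ stays in $\mathcal B'$ and starts the next cycle in $\mathcal B$.

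Delete enough initial cycles from $\gamma$ and $\sigma$, which preserves (6) and (7), and start at $\mu=0$. Since $\sum\alpha_t^2<\infty$, Doob's inequality shows that with probability at least $1/2$ the stopped sums stay below $\delta$ in all cycles. On this event $\|\mu(t)\|\le K\sigma(t)\to0$. ∎

## VII. Conclusion

Convergence of the communication-based algorithm follows from three facts: the consensus error is square-summable, the potential increases up to convergent series, and the drift is negligible on the way to a repelling limit. No special Lyapunov function is needed, nor any bound on the number of critical components. For the payoff-based algorithm, the same first lemma gives convergence to critical points, but Gaussian smoothing can trap the process at a strict local minimum.
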